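\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\set}{\mathcal}

\begin{document}

\title{Least Favorable Distributions for Given Means and Covariances: Tight Divergence Bounds, Robust Testing and Binary Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observation in $\R^d$ has one of two distributions, each known only through its mean and a positive definite upper bound on its covariance matrix. We show that one explicit pair of distributions, on at most $d+1$ points, is least favorable for any number of observations, in the following sense. Fix any binary code, and allow all noise processes that obey the moment constraints conditionally on the message, the codeword and the past. The memoryless channel formed by this pair has the least mutual information and the largest minimum mean-square error. Moreover, a single randomized decoder has, under all these processes, at most twice the error probability of that channel, and the factor~2 is best possible. Error exponents and second-order rates for robust testing and coding follow. We also determine the infimum of every $f$-divergence under the moment constraints, as a combination of at most $d$ Hammersley--Chapman--Robbins bounds. The explicit pair attains this infimum for all moments and all dimensions if and only if $f$ is operator convex. For twice continuously differentiable $f$, it does so in dimension $d$ for all dilations of $f$ if and only if $f$ is matrix convex of order $d+1$.
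\end{abstract}

\section{Introduction}
\label{sec:intro}

Means and covariances are often the only reliable information about a source or a noise process, and it is natural to ask how much statistical separation they guarantee. For the $\chi^2$-divergence, the classical answer is the Hammersley--Chapman--Robbins (HCR) bound \cite{CR51,Ham50}. Nishiyama and Sason \cite{NS20} expressed the relative entropy $D(P\|Q)$ as an integral of $\chi^2$-divergences along the segment from $P$ to $Q$, and applied the HCR bound at each point of the segment. They thereby found the least relative entropy between two distributions on the real line with given variances and distinct given means. It is attained on two points. Nishiyama then treated the Hellinger distance \cite{Nis20}, the $\alpha$-divergences \cite{Nis21} and the total variation distance \cite{Nis22}. The tight bounds in these works are one-dimensional, and they concern a single observation.

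A main reason to minimize a divergence over two classes of distributions is the hope that the minimizing pair is the hardest case for inference. Huber \cite{Hub65} and Huber and Strassen \cite{HS73} justified this hope for contamination neighborhoods, and for classes dominated by 2-alternating capacities. There, one pair is least favorable at every sample size, so that a composite problem reduces to a simple one (see the survey \cite{FZP21}). Moment classes lie outside that theory, because different divergences have different minimizers. The available results include the case of one observation \cite{LEBJ02}, tests obtained by numerical optimization \cite{MSVZ23}, and variational expressions for error exponents \cite{BHLP20,PMV04}. In channel coding, the worst noise of given power for antipodal signals was found by Shamai and Verd\'u \cite{SV92}, for capacity and for uncoded transmission, when the noise is independent of the input.

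We show in this work that two classes defined by means and covariances do have a least favorable pair, in every dimension and at every blocklength. It is exactly least favorable for mean-square error and mutual information, and least favorable within a factor of two for error probability. On the real line, it is the pair found in \cite{NS20}.

\subsection{Paper Contributions}

We start by constructing a \emph{canonical pair} $(P^*,Q^*)$ from a generalized eigenvalue problem of size $d+1$. Theorem~\ref{thm:single} shows that it minimizes the relative entropy, and every $f$-divergence with operator convex $f$. This single-letter inequality is implicit in work of Matsumoto \cite{Mat13} and Bach \cite{Bach22} (see Remark~\ref{rem:bach}).

The main result is Theorem~\ref{thm:main}. It converts every estimator or decoder for the discrete memoryless channel with rows $P^*$ and $Q^*$ into one that works for all noise processes with the given conditional moments. The conversion does not increase the mean-square error, and it at most doubles the error probability of each message. The noise may have heavy tails and memory, and it may depend on the message. The restriction to two input letters cannot be dropped in general (Remark~\ref{rem:three}).

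We next show that the method of \cite{NS20} is complete. Theorem~\ref{thm:converse}, a statistical form of a theorem of Ameur \cite{Ame03}, states that the HCR bounds along the segment are the only restrictions which the moments impose on a binary experiment. Theorem~\ref{thm:allf} gives the tight lower bound on every $f$-divergence in every dimension. Theorem~\ref{thm:matrix} identifies, through matrix convexity, when the canonical pair attains this bound. To our knowledge, Theorems~\ref{thm:main}, \ref{thm:allf} and~\ref{thm:matrix} are new.

The applications are an explicit robust test with non-asymptotic guarantees (Corollary~\ref{cor:test}), and the worst-case capacity, reliability function and dispersion for binary signaling, which all equal those of the canonical channel (Corollary~\ref{cor:code}).

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes the notation. The results are stated in Section~\ref{sec:main} and applied in Section~\ref{sec:app}. All but the short proofs are collected in Section~\ref{sec:proofs}.

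\section{Preliminaries and Notation}
\label{sec:prelim}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $A\preceq B$ means that $B-A$ is positive semidefinite. The standard Gaussian distribution function is denoted by $\Phi$.

\begin{definition}
Let $f\colon(0,\infty)\to\R$ be convex with $f(1)=0$, and let the probability measures $P,Q$ have densities $p,q$ with respect to $\mu$. Their \emph{$f$-divergence} is
\[
D_f(P\|Q):=\int q\,f(p/q)\,\mathrm d\mu,
\]
where $f(0):=\lim_{t\downarrow0}f(t)$, $0f(0/0):=0$, and $0f(a/0):=a\lim_{t\to\infty}f(t)/t$ for $a>0$. The functions $t\log t$ and $|t-1|$ give the relative entropy $D(P\|Q)$ and the total variation distance $|P-Q|$.
\end{definition}

\begin{definition}
For $s\in[0,1]$, the \emph{Gy\"orfi--Vajda divergence} is generated by $\phi_s(t):=(t-1)^2/(s+(1-s)t)$, so that
\[
D_{\phi_s}(P\|Q)=\int\frac{(p-q)^2}{(1-s)p+sq}\,\mathrm d\mu .
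\]
For $s>0$, it equals $s^{-2}\chi^2(P\|R_s)$ with $R_s:=(1-s)P+sQ$.
\end{definition}

The integral relation in \cite[Corollary~2]{NS20} reads
\begin{align}\label{eq:NS}
D(P\|Q)=\int_0^1 s\,D_{\phi_s}(P\|Q)\,\mathrm ds .
\end{align}
Completing the square shows that, for $s\in[0,1]$ and $h\in L^2(P+Q)$,
\begin{align}\label{eq:var}
D_{\phi_s}(P\|Q)\ \ge\ 2\,(\E_Ph-\E_Qh)-(1-s)\,\E_Ph^2-s\,\E_Qh^2 .
\end{align}
If $0<s<1$, or if $P$ and $Q$ have the same finite support, then
\begin{align}\label{eq:hs}
h_s:=\frac{p-q}{(1-s)p+sq}
\end{align}
is bounded, and the two sides of \eqref{eq:var} differ by $\E_{R_s}(h-h_s)^2$.

\begin{definition}
A function $f\colon(0,\infty)\to\R$ is \emph{matrix convex of order $k$} if, for each $w\in\R^k$, the map $X\mapsto w\T f(X)w$ is convex on the real positive definite $k\times k$ matrices. It is \emph{operator convex} if this holds for all $k$.
\end{definition}

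By a classical representation (see, e.g., \cite{LR99}), a function with $f(1)=0$ is operator convex if and only if
\begin{align}\label{eq:rep}
f(t)=b\,(t-1)+\int_{[0,1]}\phi_s(t)\,\nu(\mathrm ds)
\end{align}
for some $b\in\R$ and a finite non-negative measure $\nu$. In this case $D_f=\int D_{\phi_s}\,\nu(\mathrm ds)$, of which \eqref{eq:NS} is an instance.

\begin{definition}
\emph{Moment data} in dimension $d$ consist of vectors $m_P,m_Q\in\R^d$ and positive definite $d\times d$ matrices $\Sigma_P,\Sigma_Q$. The class $\set C_P$ consists of the probability measures on $\R^d$ with mean $m_P$ and covariance matrix $\preceq\Sigma_P$. The class $\set C_Q$ is defined in the same way.
\end{definition}

For $y\in\R^d$, let $\bar y:=(1,y)\in\R^{d+1}$, and let $e_0:=(1,0,\ldots,0)\in\R^{d+1}$. All vectors are columns. The \emph{moment matrices}
\[
M_P:=\begin{pmatrix}1&m_P\T\\ m_P&\Sigma_P+m_Pm_P\T\end{pmatrix},\qquad
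M_Q:=\begin{pmatrix}1&m_Q\T\\ m_Q&\Sigma_Q+m_Qm_Q\T\end{pmatrix}
\]
are positive definite. With $\Delta:=m_P-m_Q$, the HCR bound at the point $s\in[0,1]$ of the segment is
\begin{align}\label{eq:J}
J(s):=\Delta\T\Sigma_s^{-1}\Delta,\qquad
\Sigma_s:=(1-s)\Sigma_P+s\Sigma_Q+s(1-s)\Delta\Delta\T .
\end{align}

\section{Least Favorable Distributions and Tight Divergence Bounds}
\label{sec:main}

\subsection{The Canonical Pair}

The matrix $M_Q^{-1}M_P$ is self-adjoint and positive for the inner product $v\T M_Qw$. Hence $e_0$ has a unique decomposition
\begin{align}\label{eq:eig}
e_0=v_1+\cdots+v_r,\qquad v_j\ne0,\qquad M_Pv_j=t_jM_Qv_j,\qquad 0<t_1<\cdots<t_r,
\end{align}
where $r\le d+1$. The vectors $v_j$ are orthogonal for both $M_P$ and $M_Q$.

\begin{definition}\label{def:can}
For $j=1,\ldots,r$, let
\[
q_j:=v_j\T M_Qv_j,\qquad p_j:=t_jq_j,\qquad \bar y_j:=\frac{M_Qv_j}{q_j},\qquad \lambda_j(y):=v_j\T\bar y .
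\]
The first coordinate of $\bar y_j$ equals~1 by orthogonality, so this defines a point $y_j\in\R^d$. The \emph{canonical pair} $(P^*,Q^*)$ on $\set Y^*:=\{y_1,\ldots,y_r\}$ is given by $P^*(y_j):=p_j$ and $Q^*(y_j):=q_j$.
\end{definition}

The next lemma shows that, to second order and throughout the two classes, the affine functions $\lambda_j$ can replace the indicators of the points $y_j$.

\begin{lemma}\label{lem:can}
The following properties hold.
\begin{enumerate}[a)]
\item $\sum_j\lambda_j\equiv1$, and $\lambda_k(y_j)=1\{j=k\}$.
\item $P^*\in\set C_P$ and $Q^*\in\set C_Q$. If $r=d+1$, their covariance matrices equal $\Sigma_P$ and $\Sigma_Q$.
\item For all $P\in\set C_P$ and $c\in\R^r$,
\[
\E_P\sum_jc_j\lambda_j=\sum_jp_jc_j,\qquad \E_P\Bigl(\sum_jc_j\lambda_j\Bigr)^2\le\sum_jp_jc_j^2 .
\]
The same holds for $Q\in\set C_Q$, with $q_j$ in place of $p_j$.
\item $D_{\phi_s}(P^*\|Q^*)=J(s)$ for all $s\in[0,1]$.
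\item Two strictly positive distributions on the same $d+1$ affinely independent points of $\R^d$, whose $d+1$ likelihood ratios are distinct, form the canonical pair of their own means and covariances.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{pf:can}.
\end{proof}

\begin{remark}
The equality $r=d+1$ says that $e_0$ is a cyclic vector of $M_Q^{-1}M_P$. This is the non-vanishing of a rational function of the data, which is not identically zero by Item~e). It therefore holds for Lebesgue-almost all data. Also, $r=1$ if and only if $\Delta=0$.
\end{remark}

\begin{theorem}\label{thm:single}
Let $P\in\set C_P$ and $Q\in\set C_Q$. For every operator convex $f$ with $f(1)=0$,
\begin{align}\label{eq:single}
D_f(P\|Q)\ \ge\ D_f(P^*\|Q^*)=\sum_{j=1}^rq_jf(t_j).
\end{align}
In particular,
\begin{align}\label{eq:KL}
\min_{P\in\set C_P,\,Q\in\set C_Q}D(P\|Q)=\sum_{j=1}^rp_j\log t_j=\int_0^1s\,J(s)\,\mathrm ds .
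\end{align}
If $r=d+1$, then $(P^*,Q^*)$ is the only minimizer in \eqref{eq:KL}.
\end{theorem}
\begin{proof}
See Section~\ref{pf:single}.
\end{proof}

\begin{remark}\label{rem:bach}
For $d=1$, \eqref{eq:KL} is the bound in \cite[Theorem~2]{NS20}. The right side of \eqref{eq:single} is an entry of the matrix perspective $M_Qf(M_Q^{-1}M_P)$. Lower bounds of this form, for general feature maps, were developed by Bach \cite{Bach22}. Attaining a matrix perspective by simultaneous diagonalization is the idea of Matsumoto's reverse test \cite{Mat13}.
\end{remark}

\subsection{The Canonical Pair Is Least Favorable at Every Blocklength}

The \emph{canonical channel} is the discrete memoryless channel from $\{0,1\}$ to $\set Y^*$ whose output distribution is $P^*$ for the input~0, and $Q^*$ for the input~1.

\begin{definition}\label{def:adm}
A law of $Y^n=(Y_1,\ldots,Y_n)\in(\R^d)^n$ is \emph{admissible} for a word $x\in\{0,1\}^n$ if, for each $i$, the conditional law of $Y_i$ given $Y^{i-1}$ belongs almost surely to $\set C_P$ when $x_i=0$, and to $\set C_Q$ when $x_i=1$.

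An \emph{encoder} is a stochastic matrix $K$ from a finite set $\set U$ of messages to $\{0,1\}^n$. A channel $W$ from $\set U$ to $(\R^d)^n$ is \emph{admissible} for $K$ if
\[
W(\cdot|u)=\sum_xK(x|u)\,L_{u,x},
\]
where each law $L_{u,x}$ is admissible for $x$. We denote by $W^*$ the encoder followed by $n$ uses of the canonical channel.
\end{definition}

The channel $W^*$ is admissible by Lemma~\ref{lem:can}b). The \emph{multi-affine extension} of a function $h\colon(\set Y^*)^n\to\R^k$ is
\begin{align}\label{eq:ext}
h^\dagger(z_1,\ldots,z_n):=\sum_{j_1,\ldots,j_n}h(y_{j_1},\ldots,y_{j_n})\prod_{i=1}^n\lambda_{j_i}(z_i),\qquad z_i\in\R^d .
\end{align}
The weights $\lambda_j(z_i)$ sum to one, but they can be negative. Thus \eqref{eq:ext} does not amount to a random quantization of the observations.

\begin{theorem}\label{thm:main}
Fix moment data, a blocklength $n$ and an encoder.
\begin{enumerate}[a)]
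\item \emph{Mean-square error.} Let the message $U$ have an arbitrary prior, let $\tau\colon\set U\to\R^k$, and let $h(Y^n)$ be the conditional mean of $\tau(U)$ given $Y^n$ under $W^*$. For every admissible $W$,
\begin{align}\label{eq:mse}
\E_W\|\tau(U)-h^\dagger(Y^n)\|^2\ \le\ \E_{W^*}\|\tau(U)-h(Y^n)\|^2 .
\end{align}
Hence $(h^\dagger,W^*)$ is a saddle point, and the right side is the minimax mean-square error.

\item \emph{Information measures.} For every admissible $W$, all priors $\pi,\pi'$ on $\set U$, and every operator convex $f$ with $f(1)=0$,
\begin{align}\label{eq:ln}
D_f(\pi W\|\pi'W)\ \ge\ D_f(\pi W^*\|\pi'W^*).
\end{align}
In particular, $W^*$ minimizes $I(U;Y^n)$ for every prior.

\item \emph{Error probability.} Let a decoder for $W^*$ have error probability $\varepsilon_u$ when $u$ is sent. There is a randomized decoder whose error probability is at most $2\varepsilon_u$, for every $u$ and every admissible $W$.

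Furthermore, fix a prior. Let $P_{\mathrm e}^*$ be the least average error probability over $W^*$. Let $P_{\mathrm e}$ be the infimum, over randomized decoders, of the worst average error probability over admissible channels. Then
\begin{align}\label{eq:pe}
P_{\mathrm e}^*\ \le\ P_{\mathrm e}\ \le\ 1-\E_{W^*}\sum_{u}\Pr[U=u\,|\,Y^n]^2\ \le\ 2P_{\mathrm e}^*,
\end{align}
where the posterior refers to $W^*$. The constant~2 cannot be replaced by a smaller universal constant.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{pf:main}. The last claim follows from the next example.
\end{proof}

\begin{example}\label{ex:bsc}
Let $d=1$, $m_P=-m_Q=a>0$ and $\Sigma_P=\Sigma_Q=1$. By Lemma~\ref{lem:can}e), the canonical channel is the binary symmetric channel (BSC) with outputs $\pm\sqrt{1+a^2}$ and crossover probability
\begin{align}\label{eq:bsc}
\delta=\frac12\Bigl(1-\frac a{\sqrt{1+a^2}}\Bigr).
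\end{align}
An erasure channel is also admissible. It outputs $0$ with probability $1/(1+a^2)$, and otherwise it outputs $\pm(1+a^2)/a$ according to the input. For one equiprobable bit and $n=1$, its error probability is $1/(2(1+a^2))=2\delta(1-\delta)$. The middle inequality in \eqref{eq:pe} is therefore an equality, and $P_{\mathrm e}/P_{\mathrm e}^*=2(1-\delta)\to2$ as $a\to\infty$.

Here the unique minimizer of the relative entropy does not maximize the error probability. Consequently, no pair is least favorable in the strict sense of \cite{HS73}.
\end{example}

\begin{remark}
Item~b) implies that $W$ is less noisy than $W^*$. The $\chi^2$ characterization of this order is due to Makur and Polyanskiy \cite{MP18}, and its tensorization for memoryless channels is known (see \cite{PW17}). The extremality of the BSC in this order, among symmetric channels with a given $\chi^2$-capacity, appears in \cite{RP19}. Theorem~\ref{thm:main} differs in allowing memory and dependence on the message, and in giving one rule for all the channels. Its proof replaces the arguments of a multi-affine function one at a time, a device familiar from invariance principles \cite{MOO10}. The last inequality in \eqref{eq:pe} goes back to Cover and Hart \cite{CH67}.
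\end{remark}

\begin{remark}\label{rem:three}
Consider three input letters with scalar means $-1,0,1$ and variances at most~$1$. A channel satisfying \eqref{eq:ln} for $n=1$ would minimize the relative entropy between each two of its rows. By the uniqueness in Theorem~\ref{thm:single}, the support of its middle row would equal both $\{(-1\pm\sqrt5)/2\}$ and $\{(1\pm\sqrt5)/2\}$. Hence no such channel exists.
\end{remark}

\subsection{A Converse to the HCR Bounds, and Tight Bounds on All $f$-Divergences}

The next result describes all the binary experiments that are compatible with the moment data.

\begin{theorem}\label{thm:converse}
For probability measures $P$ and $Q$ on an arbitrary measurable space, the following are equivalent.
\begin{enumerate}[a)]
\item There is an $\R^d$-valued statistic whose law under $P$ belongs to $\set C_P$, and whose law under $Q$ belongs to $\set C_Q$.
\item $D_{\phi_s}(P\|Q)\ge J(s)$ for all $s\in(0,1)$.
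\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{pf:converse}.
\end{proof}

\begin{remark}
In interpolation theory, Item~b) is an inequality between quadratic $K$-functionals, and Item~a) asks for a contraction between two Hilbert couples. The equivalence of such conditions is due to Ameur \cite{Ame03}. We give a short direct proof in the present setting.
\end{remark}

When $f$ is not operator convex, the canonical pair need not be optimal. The function $J$ still determines the tight bound.

\begin{theorem}\label{thm:allf}
For every convex $f\colon(0,\infty)\to\R$ with $f(1)=0$,
\begin{align}\label{eq:allf}
\inf_{P\in\set C_P,\,Q\in\set C_Q}D_f(P\|Q)=\max\Bigl\{a+\sum_{\ell=1}^dc_\ell\,J(s_\ell)\Bigr\},
\end{align}
where the maximum is over $a,b\in\R$, $c_\ell\ge0$ and $s_\ell\in[0,1]$ such that
\begin{align}\label{eq:minor}
g(t):=a+b\,(t-1)+\sum_{\ell=1}^dc_\ell\,\phi_{s_\ell}(t)\ \le\ f(t),\qquad\forall\,t>0 .
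\end{align}
The infimum is unchanged if $P$ and $Q$ are required to have finite supports and covariance matrices exactly equal to $\Sigma_P$ and $\Sigma_Q$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:allf}.
\end{proof}

\begin{corollary}\label{cor:tv}
In every dimension,
\[
\inf_{P\in\set C_P,\,Q\in\set C_Q}|P-Q|=2\theta,\qquad \theta:=\max_{s\in[0,1]}s(1-s)J(s).
\]
\end{corollary}
\begin{proof}
For $s\in(0,1)$, the function $(1-2s)(t-1)+2s(1-s)\phi_s(t)$ lies below $|t-1|$, which gives the lower bound. Conversely, let $g(t)\le|t-1|$ be as in \eqref{eq:minor}, and omit the terms with $c_\ell=0$. Taking $t=1$, $t\to0$ and $t\to\infty$ gives
\[
a\le0,\qquad a-b+\sum_\ell\frac{c_\ell}{s_\ell}\le1,\qquad b+\sum_\ell\frac{c_\ell}{1-s_\ell}\le1 .
\]
Hence $\sum_\ell c_\ell/(s_\ell(1-s_\ell))\le2-a$. Since $\theta\le1$ by \eqref{eq:J}, the objective in \eqref{eq:allf} is at most $a+(2-a)\theta\le2\theta$.
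\end{proof}

For $d=1$, Corollary~\ref{cor:tv} is the tight bound in \cite{Nis22}. For general $d$, the number $1-\theta$ is the worst-case error probability of the linear classifier in \cite{LEBJ02}.

\subsection{The Role of Matrix Convexity}

For $c>0$, let $f_c(t):=f(ct)-f(c)$ denote a \emph{dilation} of $f$. Passing to a dilation corresponds to changing the prior odds of the two hypotheses.

\begin{theorem}\label{thm:matrix}
Let $f\colon(0,\infty)\to\R$ be convex with $f(1)=0$.
\begin{enumerate}[a)]
\item The canonical pair minimizes $D_f$ over $\set C_P\times\set C_Q$, for all moment data in all dimensions, if and only if $f$ is operator convex.
\item Let $d\ge1$, and let $f$ be twice continuously differentiable. The canonical pair minimizes $D_{f_c}$, for all $c>0$ and all moment data in dimension $d$, if and only if $f$ is matrix convex of order $d+1$.
\end{enumerate}
\end{theorem}
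\begin{proof}
See Section~\ref{pf:matrix}.
\end{proof}

\begin{remark}
A smooth function with $f''>0$ is matrix convex of order~2 if and only if $(f'')^{-1/3}$ is concave \cite{HT07}. The $\alpha$-divergence has $f''(t)=t^{\alpha-2}$, so this condition reads $-1\le\alpha\le2$. This explains the range in which two-point distributions are optimal in \cite{Nis21}.
\end{remark}

\section{Applications}
\label{sec:app}

We assume in this section that $m_P\ne m_Q$.

\subsection{Robust Hypothesis Testing}

Under the null hypothesis, let the law of $Y^n$ be admissible for the all-zero word, and under the alternative, let it be admissible for the all-one word. This includes i.i.d.\ samples from arbitrary members of $\set C_P$ and $\set C_Q$. Let $\beta_n(\varepsilon)$ be the infimum of the worst-case type~II error probability, over randomized tests whose worst-case type~I error probability is at most $\varepsilon$. Let $\beta_n^*(\varepsilon)$ be the corresponding quantity for the simple problem of $(P^*)^n$ versus $(Q^*)^n$.

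\begin{corollary}\label{cor:test}
For all $n\ge1$ and $\varepsilon,\rho\in(0,1)$,
\begin{align}\label{eq:NP}
\beta_n^*(\varepsilon)\ \le\ \beta_n(\varepsilon)\ \le\ \frac{\beta_n^*(\rho\varepsilon)}{1-\rho}.
\end{align}
Let $D^*$ be the value in \eqref{eq:KL}, and let $V^*:=\sum_jp_j(\log t_j-D^*)^2$. For fixed $\varepsilon$,
\begin{align}\label{eq:stein}
-\log\beta_n(\varepsilon)=nD^*+\sqrt{nV^*}\,\Phi^{-1}(\varepsilon)+O(\log n).
\end{align}
For a fixed prior with positive entries, the minimax average error probability has the exponent $-\min_{\alpha\in[0,1]}\log\sum_jq_jt_j^\alpha$.
\end{corollary}
\begin{proof}
See Section~\ref{pf:app}.
\end{proof}

The Bayesian test has an explicit form. Let $\gamma$ be the prior odds in favor of the alternative. For the canonical pair, the posterior probability of the null hypothesis is $h=L/(L+\gamma)$, where $L$ is the likelihood ratio. The Fourier transform of the hyperbolic secant gives
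\[
\frac L{L+\gamma}=\int_{\R}\frac{(L/\gamma)^{1/2+\mathrm i\omega}}{2\cosh(\pi\omega)}\,\mathrm d\omega .
\]
The $r^n$ terms in \eqref{eq:ext} therefore reduce to one integral:
\begin{align}\label{eq:explicit}
h^\dagger(z^n)=\int_{\R}\frac{\gamma^{-1/2-\mathrm i\omega}}{2\cosh(\pi\omega)}\prod_{k=1}^n\Bigl(\sum_{j=1}^r\lambda_j(z_k)\,t_j^{1/2+\mathrm i\omega}\Bigr)\mathrm d\omega .
\end{align}
Accepting the null hypothesis with probability $\min\{1,2(h^\dagger)^2\}$ achieves the upper bounds in \eqref{eq:pe} (see Section~\ref{pf:app}).

\begin{example}
Let the means be $45$ and $40$, and let both variances be at most $20$, as in \cite[Example~3]{NS20}. After shifting and scaling, this is Example~\ref{ex:bsc} with $a^2=5/16$. The canonical points are $42.5\pm5.123$, the crossover probability is $0.256$, and $D^*=0.521$ nats. For equal priors, the middle bound in \eqref{eq:pe} is at most half the Bhattacharyya coefficient of the product distributions, that is, $\frac12(21/16)^{-n/2}$. The test based on \eqref{eq:explicit} thus has an error probability below $10^{-10}$ with $165$ samples, regardless of the alphabet and the tails of the observations.
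\end{example}

\subsection{Binary Signaling When Only Two Moments of the Noise Are Known}

Let $\varepsilon(n,N)$ be the infimum of the worst-case average error probability, over binary codes of length $n$ with $N$ equiprobable messages and over randomized decoders. Let $\varepsilon^*(n,N)$ be the corresponding quantity for the canonical channel, and let $C$ and $V$ be the capacity and the dispersion of that channel.

\begin{corollary}\label{cor:code}
For all $n$ and $N$,
\begin{align}\label{eq:code}
\varepsilon^*(n,N)\le\varepsilon(n,N)\le2\,\varepsilon^*(n,N).
\end{align}
Hence the worst-case capacity is $C$, and the worst-case reliability function equals that of the canonical channel at every rate. For fixed $\varepsilon\in(0,1)$, the largest $N$ with $\varepsilon(n,N)\le\varepsilon$ satisfies
\begin{align}\label{eq:disp}
\log N=nC+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+O(\log n).
\end{align}
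\end{corollary}
\begin{proof}
See Section~\ref{pf:app}.
\end{proof}

\begin{example}
Let the signals be $\pm a$. Let each additive noise sample have zero mean and variance at most~1, given the message and the past. By Theorem~\ref{thm:main}c), every code for the BSC in \eqref{eq:bsc} can be used with no further knowledge of the noise, and with at most twice its error probability over that BSC. In contrast to \cite{SV92}, the noise may depend on the input, and the least favorable noise does so. We make no claim about the complexity of evaluating \eqref{eq:ext} for a general code.
\end{example}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:can}}
\label{pf:can}

By \eqref{eq:eig} and orthogonality,
\begin{align}\label{eq:orth}
v_k\T M_Qv_j=q_j\,1\{j=k\},\qquad e_0\T M_Qv_j=q_j,\qquad M_Qv_j=q_j\bar y_j .
\end{align}
The same identities hold with $M_P$ and $p_j$. Item~a) follows from $\sum_jv_j=e_0$ and \eqref{eq:orth}.

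For Item~b), we have $\sum_jq_j\bar y_j=M_Qe_0=(1,m_Q)$, so $Q^*$ is a probability measure with mean $m_Q$. For $w\in\R^{d+1}$, Bessel's inequality gives
\[
\sum_jq_j\,(w\T\bar y_j)^2=\sum_j\frac{(w\T M_Qv_j)^2}{v_j\T M_Qv_j}\le w\T M_Qw,
\]
with equality if $r=d+1$. This is the claim on the covariance of $Q^*$. The proof for $P^*$ is identical.

For Item~c), let $v:=\sum_jc_jv_j$. If $Y\sim P\in\set C_P$, then $\E\bar Y=M_Pe_0$ and $\E\bar Y\bar Y\T\preceq M_P$. Hence $\E[v\T\bar Y]=v\T M_Pe_0=\sum_jp_jc_j$, and $\E[(v\T\bar Y)^2]\le v\T M_Pv=\sum_jp_jc_j^2$. The same argument applies to $Q$.

For Item~d), let $M_s:=(1-s)M_P+sM_Q$ and $w:=(M_P-M_Q)e_0=(0,\Delta)$. The Schur complement of the upper left entry of $M_s$ is $\Sigma_s$, so $w\T M_s^{-1}w=J(s)$. On the other hand,
\[
w=\sum_j(t_j-1)M_Qv_j,\qquad M_sv_j=\bigl(s+(1-s)t_j\bigr)M_Qv_j,
\]
and so $w\T M_s^{-1}w=\sum_jq_j\phi_s(t_j)$.

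For Item~e), let the given distributions have masses $p_j,q_j$ at the points $y_j$. Write the barycentric coordinates with respect to these points as $v_j\T\bar y$. Then $\sum_jv_j=e_0$, $M_Pv_j=p_j\bar y_j$ and $M_Qv_j=q_j\bar y_j$. Up to the ordering, this is \eqref{eq:eig}, and Definition~\ref{def:can} returns the given pair.

\subsection{Proof of Theorem~\ref{thm:single}}
\label{pf:single}

For $s\in[0,1]$, substitute in \eqref{eq:var} the affine function
\begin{align}\label{eq:hs-aff}
y\mapsto\sum_j\lambda_j(y)\,\frac{t_j-1}{s+(1-s)t_j}.
\end{align}
By Lemma~\ref{lem:can}c) and~d), the right side of \eqref{eq:var} is then at least $\sum_jq_j\phi_s(t_j)=J(s)$. Thus
\begin{align}\label{eq:HCR}
D_{\phi_s}(P\|Q)\ge J(s)=D_{\phi_s}(P^*\|Q^*),\qquad s\in[0,1].
\end{align}
Integrating as in \eqref{eq:rep} and \eqref{eq:NS} gives \eqref{eq:single} and, with Lemma~\ref{lem:can}b), also \eqref{eq:KL}.

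Let $(P,Q)$ attain the minimum in \eqref{eq:KL}. Then \eqref{eq:HCR} is an equality for almost every $s\in(0,1)$. For each such $s$, the function in \eqref{eq:hs-aff} equals $h_s$ in \eqref{eq:hs}, $(P+Q)$-almost everywhere. Applying the map $h\mapsto(1-s)(1+sh)$ to both functions, and writing $\gamma:=s/(1-s)$, gives
\begin{align}\label{eq:poles}
\frac{p(y)}{p(y)+\gamma q(y)}=\sum_j\lambda_j(y)\,\frac{t_j}{t_j+\gamma}.
\end{align}
For almost every $y$, this holds on a countably infinite set of values of $\gamma$, and hence as an identity between rational functions of $\gamma$. The right side equals~1 at $\gamma=0$ and vanishes at infinity, so $p(y),q(y)>0$. The left side then has exactly one pole. Therefore exactly one of the numbers $\lambda_j(y)$ is nonzero, and it equals~1. If $r=d+1$, the $\lambda_j$ are barycentric coordinates, so $y\in\set Y^*$. Finally, $P(y_j)=\E_P\lambda_j=p_j$ and $Q(y_j)=\E_Q\lambda_j=q_j$.

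\subsection{Proof of Theorem~\ref{thm:main}}
\label{pf:main}

\begin{lemma}\label{lem:transfer}
For every $h\colon(\set Y^*)^n\to\R^k$, every admissible $W$, and all $u\in\set U$ and $c\in\R^k$,
\begin{align}\label{eq:transfer}
\E_{W(\cdot|u)}\,h^\dagger=\E_{W^*(\cdot|u)}\,h,\qquad
\E_{W(\cdot|u)}\|h^\dagger-c\|^2\le\E_{W^*(\cdot|u)}\|h-c\|^2 .
\end{align}
\end{lemma}
\begin{proof}
It suffices to treat $k=1$ and a fixed word $x$, and then to sum over the coordinates and average over $K(\cdot|u)$. By Lemma~\ref{lem:can}a), $(h-c)^\dagger=h^\dagger-c$, so we may take $c=0$.

Let $Y^n$ have a law admissible for $x$. Let $Z^n$ be independent of $Y^n$, and distributed as the output of the canonical channel with input $x$. Define
\[
G_i:=h^\dagger(Y_1,\ldots,Y_i,Z_{i+1},\ldots,Z_n),\qquad 0\le i\le n,
\]
so that $G_0=h(Z^n)$ and $G_n=h^\dagger(Y^n)$. Fix $i\ge1$, and let $\set F$ be generated by $(Y^{i-1},Z_{i+1},\ldots,Z_n)$. The numbers
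\[
c_j:=h^\dagger(Y^{i-1},y_j,Z_{i+1},\ldots,Z_n)
\]
are $\set F$-measurable. By \eqref{eq:ext} and Lemma~\ref{lem:can}a), $G_i=\sum_jc_j\lambda_j(Y_i)$, whereas $G_{i-1}=c_j$ on the event $\{Z_i=y_j\}$.

Suppose that $x_i=0$; the other case is symmetric. Given $\set F$, the law of $Z_i$ is $P^*$, and the law of $Y_i$ belongs to $\set C_P$. Lemma~\ref{lem:can}c) gives
\[
\E[G_i^2\,|\,\set F]\le\E[G_{i-1}^2\,|\,\set F],\qquad \E[G_i\,|\,\set F]=\E[G_{i-1}\,|\,\set F].
\]
Since $G_0$ is bounded, induction on $i$ shows that all the $G_i$ are square integrable, that $\E G_n^2\le\E G_0^2$, and that $\E G_n=\E G_0$.
\end{proof}

\emph{Proof of Item a).} Take $c=\tau(u)$ in \eqref{eq:transfer}, and average over $u$, to get \eqref{eq:mse}. The channel $W^*$ is admissible, and no estimator improves on the conditional mean under $W^*$. This gives the saddle point.

\emph{Proof of Item b).} The distributions $\pi W^*$ and $\pi'W^*$ have the same finite support $(\set Y^*)^n$. For $s\in[0,1]$, let $h$ be their function \eqref{eq:hs}. Apply \eqref{eq:var} to the pair $(\pi W,\pi'W)$ and the function $h^\dagger$. By Lemma~\ref{lem:transfer}, the two means of $h^\dagger$ equal those of $h$, and its second moments are not larger. This proves \eqref{eq:ln} for $f=\phi_s$, and \eqref{eq:rep} gives the general case. The last claim follows from $I(U;Y^n)=\sum_u\pi(u)D(W(\cdot|u)\|\pi W)$.

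\emph{Proof of Item c).} Let $\mathbf 1_u$ be the unit vector of $\R^{\set U}$ with index $u$. For $w\in\R^{\set U}$, let
\[
\psi_u(w):=\max\{0,\ 1-\|w-\mathbf 1_u\|^2\}.
\]
If $\set S:=\{u:\psi_u(w)>0\}$ has $k$ elements, then the Cauchy--Schwarz inequality gives
\[
\sum_u\psi_u(w)=\sum_{u\in\set S}\bigl(2w_u-\|w\|^2\bigr)\le2\sqrt k\,\|w\|-k\|w\|^2\le1 .
\]
Given $h\colon(\set Y^*)^n\to\R^{\set U}$, we may therefore output $u$ with probability $\psi_u(h^\dagger(Y^n))$, and output a fixed message with the remaining probability. When $u$ is sent over an admissible channel $W$, the error probability of this decoder is at most
\begin{align}\label{eq:round}
\E_{W(\cdot|u)}\|h^\dagger-\mathbf 1_u\|^2\le\E_{W^*(\cdot|u)}\|h-\mathbf 1_u\|^2 .
\end{align}

First, let $h$ be the vector of decision probabilities of the given decoder. Then
\[
\|h-\mathbf 1_u\|^2\le2(1-h_u)^2\le2(1-h_u),
\]
so \eqref{eq:round} is at most $2\varepsilon_u$.

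Next, let $h$ be the posterior of $U$ under $W^*$. The average over $u$ of the right side of \eqref{eq:round} is $1-\E_{W^*}\|h\|^2$, which proves the middle inequality in \eqref{eq:pe}. The last inequality holds because $\E\|h\|^2\ge(\E\max_uh_u)^2=(1-P_{\mathrm e}^*)^2$. The first holds because $W^*$ is admissible.

\subsection{Proof of Theorem~\ref{thm:converse}}
\label{pf:converse}

Item~a) implies Item~b) by the data-processing inequality and \eqref{eq:HCR}. Assume Item~b). If $\Delta=0$, a constant statistic suffices. Otherwise $J(s)>0$, so $P\ne Q$.

Let $\set K$ consist of the pairs $(S_0,S_1)$ of symmetric matrices for which some $T\in L^2(P+Q;\R^d)$ satisfies
\[
\E_PT=m_P,\qquad \E_QT=m_Q,\qquad \Cov_P(T)\preceq S_0,\qquad \Cov_Q(T)\preceq S_1 .
\]
This set is non-empty, because an affine function of a suitable indicator has the required means. It is convex, and it is stable under the addition of positive semidefinite matrices. It is also closed. Indeed, along a convergent sequence in $\set K$, the statistics are bounded in $L^2(P+Q;\R^d)$, so they have a weakly convergent subsequence. The means are weakly continuous, and the variances of linear projections are weakly lower semicontinuous.

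Suppose that $(\Sigma_P,\Sigma_Q)\notin\set K$. By strict separation, there are symmetric matrices $A,B$ such that
\begin{align}\label{eq:sep}
\Tr(A\Sigma_P)+\Tr(B\Sigma_Q)<\inf_{\set K}\bigl\{\Tr(AS_0)+\Tr(BS_1)\bigr\}.
\end{align}
The stability of $\set K$ forces $A,B\succeq0$. The members of $\set K$ are positive semidefinite, so \eqref{eq:sep} persists if a small positive multiple of the identity is added to $A$ and $B$. We may thus take both to be positive definite. Simultaneous diagonalization gives a basis $w_1,\ldots,w_d$ of $\R^d$, and numbers $s_\ell\in(0,1)$, with
\[
A=\sum_\ell(1-s_\ell)\,w_\ell w_\ell\T,\qquad B=\sum_\ell s_\ell\,w_\ell w_\ell\T .
\]

Fix $\ell$, and abbreviate $w=w_\ell$, $s=s_\ell$ and $D_s=D_{\phi_s}(P\|Q)$. With $h_s$ in \eqref{eq:hs}, define
\[
T_\ell:=w\T\bigl((1-s)m_P+sm_Q\bigr)+\frac{w\T\Delta}{D_s}\,h_s .
\]
We have $\E_{R_s}h_s=0$, and $\E_Ph_s-\E_Qh_s=\E_{R_s}h_s^2=D_s$. Hence $\E_PT_\ell=w\T m_P$ and $\E_QT_\ell=w\T m_Q$. By Item~b) and the Cauchy--Schwarz inequality,
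\[
\Var_{R_s}(T_\ell)=\frac{(w\T\Delta)^2}{D_s}\le\frac{(w\T\Delta)^2}{\Delta\T\Sigma_s^{-1}\Delta}\le w\T\Sigma_sw .
\]
Subtracting $s(1-s)(w\T\Delta)^2$ from both ends yields
\begin{align}\label{eq:coord}
(1-s)\Var_P(T_\ell)+s\Var_Q(T_\ell)\le(1-s)\,w\T\Sigma_Pw+s\,w\T\Sigma_Qw .
\end{align}
Let $T$ be the bounded statistic determined by $w_\ell\T T=T_\ell$ for all $\ell$. It has the required means, so $(\Cov_P(T),\Cov_Q(T))\in\set K$. Summing \eqref{eq:coord} over $\ell$ contradicts \eqref{eq:sep}.

\subsection{Proof of Theorem~\ref{thm:allf}}
\label{pf:allf}

Denote the infimum in \eqref{eq:allf} by $I_f$. If \eqref{eq:minor} holds, then $D_f\ge a+\sum_\ell c_\ell D_{\phi_{s_\ell}}$. By \eqref{eq:HCR},
\begin{align}\label{eq:weak}
I_f\ge a+\sum_\ell c_\ell J(s_\ell).
\end{align}
It remains to find a function $g$ for which equality holds.

For positive definite matrices $M,N$ of order $d+1$, define
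\begin{align}\label{eq:G}
G_f(M,N):=\inf\Bigl\{\sum_i\beta_if(\tau_i):\ \sum_i\beta_i\tau_i\bar z_i\bar z_i\T=M,\ \ \sum_i\beta_i\bar z_i\bar z_i\T=N\Bigr\},
\end{align}
where the infimum is over finite families with $\beta_i,\tau_i>0$ and $z_i\in\R^d$.

We first check that $G_f$ is finite. Every positive definite matrix has the form $\sum_i\beta_i\bar z_i\bar z_i\T$, because any mean and covariance are realized on a finite set. Choose $0<\tau'<\tau''$ such that
\[
N':=\frac{\tau''N-M}{\tau''-\tau'},\qquad N'':=\frac{M-\tau'N}{\tau''-\tau'}
\]
are positive definite. Then $N=N'+N''$ and $M=\tau'N'+\tau''N''$, so a feasible family exists. By Jensen's inequality, $G_f(M,N)\ge N_{00}f(M_{00}/N_{00})$, where the subscript $00$ denotes the upper left entry.

A feasible family for $(M_P,M_Q)$ defines finitely supported probability measures, with masses $\beta_i\tau_i$ and $\beta_i$ at the points $z_i$. They have exactly the prescribed means and covariances. Merging coincident points cannot increase the divergence. Hence, if $I_f'$ is the restricted infimum in the last sentence of the theorem, then
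\begin{align}\label{eq:chain}
I_f\le I_f'\le G_f(M_P,M_Q).
\end{align}

The function $G_f$ is subadditive and positively homogeneous, so it is convex on an open cone. It has a subgradient $(-A,-B)$ at $(M_P,M_Q)$, with $A,B$ symmetric. By homogeneity,
\begin{align}\label{eq:subgrad}
G_f(M,N)\ge-\Tr(AM)-\Tr(BN),\quad\text{with equality at }(M_P,M_Q).
\end{align}
Take $N=\bar z\bar z\T+\eta I$ and $M=tN$, for which $G_f(M,N)\le(1+\eta)f(t)$. Letting $\eta\downarrow0$ shows that
\begin{align}\label{eq:g}
g(t):=\sup_{z\in\R^d}\bigl\{-\bar z\T(tA+B)\bar z\bigr\}\le f(t),\qquad t>0 .
\end{align}

We claim that $g$ has the form in \eqref{eq:minor}. Let $A',B'$ be the lower right $d\times d$ blocks of $A,B$. Since $g$ is finite, $tA'+B'\succeq0$ for all $t>0$, and so $A',B'\succeq0$. Two positive semidefinite forms can be diagonalized simultaneously. Thus, in suitable linear coordinates $\zeta_1,\ldots,\zeta_d$ for $z$,
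\[
\bar z\T(tA+B)\bar z=tA_{00}+B_{00}+2\sum_{\ell=1}^dL_\ell(t)\,\zeta_\ell+\sum_{\ell=1}^k\bigl(s_\ell+(1-s_\ell)t\bigr)\zeta_\ell^2,
\]
where $k\le d$, $s_\ell\in[0,1]$, and the functions $L_\ell$ are affine. The finiteness of $g$ gives $L_\ell\equiv0$ for $\ell>k$. Therefore
\[
g(t)=-tA_{00}-B_{00}+\sum_{\ell=1}^k\frac{L_\ell(t)^2}{s_\ell+(1-s_\ell)t}.
\]
Write $L_\ell(t)=\gamma_\ell(t-1)+L_\ell(1)\bigl(s_\ell+(1-s_\ell)t\bigr)$. The $\ell$-th summand is then $\gamma_\ell^2\phi_{s_\ell}(t)$ plus an affine function of $t$. This proves the claim, with $c_\ell=\gamma_\ell^2$ for $\ell\le k$ and $c_\ell=0$ otherwise.

By Lemma~\ref{lem:can}d), and by the choice $z=y_j$ in \eqref{eq:g},
\begin{align*}
a+\sum_\ell c_\ell J(s_\ell)=\sum_jq_j\,g(t_j)
&\ge-\E_{P^*}[\bar Y\T A\bar Y]-\E_{Q^*}[\bar Y\T B\bar Y]\\
&\ge-\Tr(AM_P)-\Tr(BM_Q)\\
&=G_f(M_P,M_Q).
\end{align*}
The second inequality uses Lemma~\ref{lem:can}b) and $A',B'\succeq0$, and the final equality is \eqref{eq:subgrad}. Consequently, \eqref{eq:weak} and \eqref{eq:chain} hold with equality. This proves the theorem, and it also shows that
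\begin{align}\label{eq:IG}
I_f=G_f(M_P,M_Q).
\end{align}

\subsection{Proof of Theorem~\ref{thm:matrix}}
\label{pf:matrix}

\emph{Proof of Item a).} Sufficiency is Theorem~\ref{thm:single}. For necessity, let $X_0,X_1$ be positive definite matrices of the same order, and let $X$ be a convex combination of them. Choose positive numbers $t_1<\cdots<t_r$, with $t_1<1<t_r$, that include all the eigenvalues of the three matrices. There are positive $q_j$ with $\sum_jq_j=\sum_jq_jt_j=1$. Place the masses $t_jq_j$ and $q_j$ on $r$ affinely independent points of $\R^{r-1}$. By Lemma~\ref{lem:can}e), this is a canonical pair, so by assumption it is optimal.

Theorem~\ref{thm:allf} and Lemma~\ref{lem:can}d) now provide an operator convex $g\le f$ with $\sum_jq_jg(t_j)=\sum_jq_jf(t_j)$. Hence $g(t_j)=f(t_j)$ for all $j$, and $f$ and $g$ agree at $X_0$, $X_1$ and $X$. The convexity inequality for $g$ at these matrices is therefore the required inequality for $f$.

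\emph{Proof of Item b).} For positive definite matrices $M,N$ of order $d+1$, let
\[
F_f(M,N):=e_0\T Nf(N^{-1}M)\,e_0 .
\]
By \eqref{eq:eig} and \eqref{eq:orth}, $F_f(cM_P,M_Q)=\sum_jq_jf(ct_j)$. By \eqref{eq:G} and \eqref{eq:IG}, $G_f(cM_P,M_Q)=I_{f_c}+f(c)$. Every positive definite pair is a positive multiple of a pair of the form $(cM_P,M_Q)$. It follows that $G_f\le F_f$ everywhere, and that the optimality property in Item~b) is equivalent to $G_f\equiv F_f$.

We use the identity
\begin{align}\label{eq:cong}
F_f(S\T MS,\,S\T NS)=w\T Nf(N^{-1}M)\,w,\qquad w:=Se_0,
\end{align}
which holds for every invertible $S$. If $G_f\equiv F_f$, then $F_f$ is convex. Setting $N=I$ in \eqref{eq:cong}, where $w$ can be any nonzero vector, shows that $f$ is matrix convex of order $d+1$.

For the converse, we compute the second derivative of $F_f$ along a line. By \eqref{eq:cong}, it suffices to work at $N=I$ and $M=X:=\mathrm{diag}(\tau_0,\ldots,\tau_d)$, with an arbitrary vector $w$. For symmetric matrices $\dot M,\dot N$, put
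\[
M_\eta:=X+\eta\dot M,\qquad N_\eta:=I+\eta\dot N,\qquad E:=\dot M-X\dot N .
\]
With $f[\cdot,\cdot,\cdot]$ denoting the second divided difference, we claim that
\begin{align}\label{eq:hess}
\frac12\,\frac{\mathrm d^2}{\mathrm d\eta^2}\,w\T N_\eta f(N_\eta^{-1}M_\eta)\,w\,\Big|_{\eta=0}
=\sum_k\sum_{i,j}f[\tau_i,\tau_k,\tau_j]\,(w_iE_{ik})(w_jE_{jk}).
\end{align}
Consider first $f(t)=1/(z-t)$ with $z$ large. Then $N_\eta f(N_\eta^{-1}M_\eta)=N_\eta(zN_\eta-M_\eta)^{-1}N_\eta$. With $R:=(zI-X)^{-1}$ and $H:=z\dot N-\dot M$, the coefficient of $\eta^2$ in this matrix is
\[
(RH-\dot N)\,R\,(HR-\dot N)=RERE\T R,
\]
because $RH-\dot N=-RE$. Since $f[\tau_i,\tau_k,\tau_j]=R_{ii}R_{kk}R_{jj}$, this is \eqref{eq:hess}. Expanding in powers of $1/z$ gives \eqref{eq:hess} for polynomials. For a general twice continuously differentiable $f$, approximate $f$ and its first two derivatives uniformly by those of polynomials, on a compact interval containing all the eigenvalues along a given segment. The values, and the second derivatives given by \eqref{eq:hess}, converge uniformly along the segment. This proves the claim.

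Now let $f$ be matrix convex of order $d+1$. Then \eqref{eq:hess} is non-negative whenever $\dot N=0$. Fix $k$, a vector $\xi$ and a number $\kappa>0$. Take $\dot M_{kk}=1$ and $w_k=\xi_k$. For $i\ne k$, take $\dot M_{ik}=\dot M_{ki}=\kappa$ and $w_i=\xi_i/\kappa$, and let the other entries of $\dot M$ vanish. Letting $\kappa\downarrow0$ yields the condition of Kraus \cite{Kra36},
\[
\sum_{i,j}f[\tau_i,\tau_k,\tau_j]\,\xi_i\xi_j\ge0 .
\]
Each inner sum in \eqref{eq:hess} is therefore non-negative for arbitrary $\dot M$ and $\dot N$. Thus $F_f$ is convex and, being positively homogeneous, it is subadditive.

Take a feasible family in \eqref{eq:G}, and let $N_i:=\beta_i(\bar z_i\bar z_i\T+\eta I)$ with $\eta>0$. Then
\[
F_f\Bigl(\sum_i\tau_iN_i,\ \sum_iN_i\Bigr)\le\sum_iF_f(\tau_iN_i,N_i)=(1+\eta)\sum_i\beta_if(\tau_i).
\]
Letting $\eta\downarrow0$ gives $F_f\le G_f$, and hence $F_f\equiv G_f$.

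\subsection{Proofs of Corollaries~\ref{cor:test} and~\ref{cor:code}}
\label{pf:app}

The first inequality in \eqref{eq:NP} holds because the canonical product distributions are admissible. For the second, let $h$ be the probability that an optimal canonical test of level $\rho\varepsilon$ accepts the null hypothesis. Define a robust test by the acceptance probability
\begin{align}\label{eq:test}
\psi:=\min\Bigl\{1,\ \frac{(h^\dagger)^2}{1-\rho}\Bigr\}.
\end{align}
For all real $x$, we have $x^2/(1-\rho)+(1-x)^2/\rho\ge1$. Hence $1-\psi\le(1-h^\dagger)^2/\rho$. By Lemma~\ref{lem:transfer}, and since $0\le h\le1$, the two error probabilities are at most
\[
\frac{\E_{(P^*)^n}(1-h)^2}\rho\le\varepsilon
\qquad\text{and}\qquad
\frac{\E_{(Q^*)^n}h^2}{1-\rho}\le\frac{\beta_n^*(\rho\varepsilon)}{1-\rho}.
\]
This proves \eqref{eq:NP}. If instead $h$ is the posterior probability of the null hypothesis and $\rho=\frac12$, the same argument bounds the average error probability of \eqref{eq:test} by $2\,\E_{W^*}[h(1-h)]$. This is the middle bound in \eqref{eq:pe}, as asserted after \eqref{eq:explicit}.

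Since $m_P\ne m_Q$, we have $r\ge2$ and $V^*>0$. Strassen's expansion \cite{Str62} (see also \cite{PPV10}) states that \eqref{eq:stein} holds for $\beta_n^*$, uniformly for $\varepsilon$ in compact subsets of $(0,1)$. Taking $\rho=1-n^{-1/2}$ in \eqref{eq:NP} transfers it to $\beta_n$. The Bayesian exponent follows from \eqref{eq:pe} and Chernoff's theorem for the canonical pair. This proves Corollary~\ref{cor:test}.

Inequality \eqref{eq:code} follows by minimizing \eqref{eq:pe} over the codes. The canonical channel has two distinct and strictly positive rows, so its capacity-achieving input distribution is unique and $V>0$. For such a channel, \eqref{eq:disp} holds by \cite{PPV10,Str62}. By \eqref{eq:code}, this gives the upper bound on $\log N$ in the worst case as well.

For the lower bound, the middle expression in \eqref{eq:pe} is the error probability of a decoder that samples from the posterior, and we bound it as in \cite{YAG13}. Draw the codewords i.i.d.\ from the capacity-achieving distribution. Let $\imath_u$ be the information density between the $u$-th codeword and the canonical output when message~1 is sent. For $u\ne1$, the conditional mean of $\mathrm e^{\imath_u}$, given the first codeword and the output, equals~1. By Jensen's inequality, the ensemble average of the middle expression is
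\[
1-\E\,\frac{\mathrm e^{\imath_1}}{\sum_u\mathrm e^{\imath_u}}
\ \le\ \E\,\frac{N}{N+\mathrm e^{\imath_1}}
\ \le\ \Pr\bigl[\imath_1\le\log N+\tfrac12\log n\bigr]+n^{-1/2}.
\]
The variable $\imath_1$ is a sum of $n$ bounded i.i.d.\ terms with mean $C$ and variance $V$. By the Berry--Esseen theorem, the right side is at most $\varepsilon$ for some $N$ with $\log N=nC+\sqrt{nV}\,\Phi^{-1}(\varepsilon)-O(\log n)$. At least one code does as well as the average, which completes the proof of Corollary~\ref{cor:code}.

\end{document}
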